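# The Error Floor of PAC-Learning on Communicative Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ vertices of a graph produces one labelled sample per timestamp. Information travels one edge per timestamp, and nothing is ever forgotten. We ask how far the empirical risk of a class of VC dimension $d$ can then deviate from its conditional risk. The deviation has a floor that no amount of time removes, and we determine it on every graph up to a factor $\log(2N/d)$. If $d$ balls of radius $r$ can cover $b_d(r)$ vertices, the floor lies between the maximum and the sum of $N^{-1}\sqrt{d\,b_d(r)/r}$ over dyadic $r$, up to universal constants. It has exact order $(d/N)^{1/2+1/(2k)}$ on tori of dimension $k\ge2$, and $\sqrt{d/(N\log(2N/d))}$ on expanders. On vertex-transitive graphs the sum is correct up to a $\log\log$ factor. The upper bound is a chaining argument over sample compressions and their backward light cones.

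**Keywords:** PAC-Learnability, Uniform Martingale Convergence, Growth of Graphs

## 1 Introduction

He (2021) studied learning from a random graph process, in which vertices generate samples and influence the later samples of their neighbours. Two conditions govern that analysis: fast mixing, and sparsity as measured by the sets that a message can reach. Sparsity enters only the tail bound, where it multiplies the mixing rate. The leading term does not see the edges.

We ask **what sparsity achieves alone, when there is no mixing at all.**

Formally, a graph $G$ with $N$ vertices runs for $T$ timestamps. The law of each sample may depend arbitrarily on everything that has had time to reach its vertex. The learner selects one hypothesis for the whole run from a class of VC dimension $d$. There need not be a stationary law, so the risk is computed from the conditional laws that generated the samples.

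Independent data give the rate $\sqrt{d/(NT)}$. Treating the timestamps separately gives $\sqrt{d/N}$ on every graph. We show that the geometry of $G$ determines where the truth lies. On expanders and on tori of dimension at least two, *the independent rate holds until $d$ messages have had time to cover the network, and then the error stops decreasing.* On the square torus, for instance, every class with finite VC dimension and infinite Littlestone dimension has floor $\Theta(N^{-3/4})$. On the cycle all scales contribute, and the floor is $(\log N)^{1+o(1)}/N$.

There are two obstacles. **(1)** A hypothesis can be described by a few sample points, but their positions carry information about their entire backward light cones. We set these cones aside and treat them in shorter time windows, where cones are thinner. A schedule of compressions does this with no logarithmic loss. **(2)** To add up the contributions of different scales, a process must act at small scales before it knows the outcome at large ones. We run both possible continuations in adjacent balls.

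## 2 Related Works

The first line of work obtains uniform convergence from weak dependence. It includes mixing sequences (Yu, 1994) and Dobrushin's condition (Dagan et al., 2019), for which Chen, Liang and Wang (2026) give sharp rates. He (2021) states a bound on a structural Rademacher complexity for sequences of hypotheses, one per timestamp. Applied to a single class, it reads $O(\sqrt{d/N})$ on every graph. We assume no weak dependence.

The second line allows arbitrary dependence and centres at conditional expectations, as we do. Rakhlin, Sridharan and Tewari (2015) developed its uniform laws of large numbers. Alon et al. (2021) proved the sharp bound $O(\sqrt{Ln})$ on the unnormalized sequential Rademacher complexity of $n$ samples, where $L$ is the Littlestone dimension. This is vacuous even for thresholds. Recent intermediate models limit the number of epochs of adaptivity (Aberlé, Quinn and Saday, 2026) or reveal a random preview (Livni and Singla, 2026). We know of no earlier bound that obtains the rate from the speed at which information crosses a graph.

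The third line supplies our tools. Generalization by compression is due to Littlestone and Warmuth (1986), and compression by boosting to Freund (1995). Dagan et al. (2019) use compression on dependent data. Chaining with measures in place of nets follows Audibert and Bousquet (2007) and the fractional covers of Alon et al. (2021). Our single-scale lower bound adapts the repeated-query bisection of Ben-David, Pál and Shalev-Shwartz (2009). The treatment of light cones, the schedule and the multiscale lower bound are the new ingredients.

## 3 Preliminaries

### 3.1 Local Random Graph Processes

Let $G$ be an undirected graph on a set $V$ of $N$ vertices. A *site* is a pair $u=(t,v)\in[T]\times V$, and $n=NT$ is the number of sites. Define a transitive relation by
$$(t',v')\prec(t,v)\iff t'<t\ \text{ and }\ \operatorname{dist}(v,v')\le t-t'.$$
Site $u$ carries a sample $Z_u=(X_u,Y_u)\in\mathbb X\times\{\pm1\}$. Let $P_u$ be its conditional law given all earlier timestamps. The process is *$G$-local* if it satisfies two assumptions.

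**Assumption 1 (Finite Speed).** $P_u$ is a function of $(Z_{u'})_{u'\prec u}$.

**Assumption 2 (Conditional Independence).** The samples of one timestamp are mutually independent given all earlier timestamps.

**Remark 1.** Every synchronous nearest-neighbour Markov dynamics is $G$-local. Conversely, a $G$-local process takes that form if the features record the past cone in an extra coordinate that the hypotheses ignore. Assumption 1 formalizes He's description of messages spreading along edges. The formula displayed as Assumption 1 in that paper also exposes all samples at least two timestamps old. Under that reading the edges are irrelevant, and our proofs give the rate of the complete graph.

### 3.2 Learning Theory

For $h:\mathbb X\to\{\pm1\}$ in a class $\mathcal H$, put
$$\widehat R(h)=\frac1n\sum_u\mathbf 1[h(X_u)\ne Y_u],\qquad R(h)=\frac1n\sum_uP_u\{(x,y):h(x)\ne y\},$$
$$\Delta=\sup_{h\in\mathcal H}|\widehat R(h)-R(h)|.$$
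Let $\mathfrak U_T(G,\mathcal H)$ be the supremum of $\mathbb E\Delta$ over $G$-local processes. Let $\mathfrak U_T(G,d)$ be its supremum over classes of VC dimension at most $d$, where $d\ge1$. The *floor* is the $\limsup$ as $T\to\infty$.

To avoid questions of measurability, spaces are standard Borel and classes are countable. Unless stated otherwise, $c,C>0$ are universal constants that may change between occurrences.

## 4 Combinatorial Dimensions

All proofs are in the appendices.

### 4.1 Growth Profile

**Definition 2.** Let $B(v,r)=\{w:\operatorname{dist}(v,w)<r\}$, and let $b_d(r)$ be the largest size of a union of at most $d$ such balls. Put
$$\psi(r)=\frac1N\sqrt{\frac{d\,b_d(r)}{r}},\qquad \psi^*=\max_r\psi(r),\qquad\Psi=\sum_r\psi(r),$$
where $r$ runs over the powers of two with $1\le r\le T$.

We always have $\psi(r)\le\sqrt{d/(Nr)}$. If $d\le N$, then $\psi(1)=d/N$, so the scales $r>N/d$ contribute at most $C\psi(1)$ to $\Psi$. Hence
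$$\psi^*\le\Psi\le C\psi^*\log(2N/d).\tag{1}$$

### 4.2 Rademacher Complexity

**Definition 3.** Let $\sigma_u$ be independent uniform signs indexed by the sites. A *causal design* is a family of points $z_u$, each a function of $(\sigma_{u'})_{u'\prec u}$.

Let $\mathcal F$ be a class of $\pm1$-valued functions of VC dimension at most $d$. We replace covering numbers by the probability that a blind guess is a good compression.

**Lemma 4 (Random Compression).** There is a universal integer $c_0$ with the following property. For every integer $k\ge1$ there is a map $\rho_k$ from lists of $c_0dk$ labelled points to $\pm1$-valued functions. Take any $f\in\mathcal F$ and any nonempty finite family $(z_u)_{u\in A}$. Draw the indices and labels of a list independently and uniformly from $A\times\{\pm1\}$. With probability at least $e^{-Cdk^2}$, the output of $\rho_k$ differs from $f$ at $z_u$ for at most $2^{-k}|A|$ indices $u$.

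**Theorem 5 (Chaining).** For every causal design and every $\xi\ge1$,
$$\mathbb P\Big(\sup_{f\in\mathcal F}\sum_u\sigma_uf(z_u)>C\big(n\Psi+\sqrt{d\xi n}\big)\Big)\le e^{-d\xi}.$$

## 5 Consistency Guarantees

### 5.1 Empirical Risk Minimizer

**Theorem 6 (Upper Bound).** For every graph $G$, every $G$-local process and every class of VC dimension at most $d$, with probability at least $1-\delta$,
$$\Delta\le C\bigg(\sqrt{\frac{d+\log(1/\delta)}{NT}}+\Psi\bigg).$$
The same bound holds for the excess risk $R(\hat h)-\inf_{\mathcal H}R$ of any empirical risk minimizer $\hat h$.

For lower bounds we use the class $\mathcal H_d$ of $d$ independent thresholds. Its domain is $\{*\}\cup([d]\times(0,1))$. For rational $\theta\in(0,1)^d$, set $h_\theta(*)=1$, and set $h_\theta(i,x)=1$ exactly when $x<\theta_i$. Its VC dimension is $d$.

**Theorem 7 (Lower Bound).** For every graph $G$ and every $d\le N$,
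$$\mathfrak U_T(G,\mathcal H_d)\ge c\bigg(\sqrt{\frac d{NT}}+\psi^*\bigg).$$
If $T\ge2$, every learner with outputs in $\mathcal H_d$, even a randomized one, has expected excess risk of at least this order on some $G$-local process.

By (1), these theorems determine $\mathfrak U_T(G,d)$ up to a factor $C\log(2N/d)$, for all graphs and all horizons.

### 5.2 Vertex-Transitive Networks

The sum over scales in Theorem 6 cannot be replaced by the maximum.

**Theorem 8 (Scales Add Up).** If $G$ is connected and vertex-transitive and $d\le N$, then
$$\mathfrak U_T(G,\mathcal H_d)\ge\frac{c\,\Psi}{\log\log(16N/d)}.$$

### 5.3 Explicit Rates

**Corollary 9.** Let $d\le N$. For the networks below and every $T$,
$$\mathfrak U_T(G,d)\asymp\sqrt{\frac{d}{N\min\{T,\tau\}}}.$$

| Network | $\tau$ | Floor |
|---|---|---|
| Complete graph | $1$ | $\sqrt{d/N}$ |
| Bounded-degree expander | $\log(2N/d)$ | $\sqrt{d/(N\log(2N/d))}$ |
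| Torus $(\mathbb Z/m\mathbb Z)^k$, $k\ge2$ | $(N/d)^{1/k}$ | $(d/N)^{1/2+1/(2k)}$ |
| No edges | $N/d$ | $d/N$ |

The constants depend only on the degree and expansion, or on $k$. On the cycle, for $T\ge N/d$,
$$c\,\frac dN\cdot\frac{\log(2N/d)}{\log\log(16N/d)}\le\mathfrak U_T(G,d)\le C\,\frac dN\log(2N/d).$$

The dependence on the network is not special to thresholds.

**Corollary 10 (Trichotomy).** Let $\mathcal H$ be any class.

1. If its Littlestone dimension is finite, its floor is $0$ on every graph.
2. If its VC dimension is infinite, its floor is at least $1/2$ on every graph.
3. Otherwise, its floor obeys the upper and lower bounds above for $d=1$, with the upper bounds multiplied by $\mathrm{vc}(\mathcal H)$.

## 6 Open Problems and Future Work

1. A factor $\log\log N$ remains undetermined on the cycle.
2. On general graphs we leave the gap (1). Is there a functional of $G$, perhaps a majorizing measure, that gives the floor up to constants?
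3. For which classes is the dependence on $d$ in Corollary 9 attained?

## 7 Conclusions

A finite speed of communication improves uniform convergence even when nothing mixes. The growth of balls determines the improvement up to a logarithm on every graph. It does so up to constants on expanders and on tori of dimension at least two. On those networks, empirical risk minimization attains the best worst-case rate of any proper learner.

## Appendix A. Proof of Lemma 4

We use the following case of the $\varepsilon$-net theorem (Blumer et al., 1989). There is a universal $c_0$ such that, for any $f\in\mathcal F$ and any finitely supported distribution $D$, a sample of $m=c_0d$ independent points has the following property with probability at least $1/2$: every $g\in\mathcal F$ that agrees with $f$ on the sample satisfies $D(g\ne f)\le1/16$.

Enumerate $\mathcal F$ and split the list into $k$ blocks of length $m$. Let $g_q$ be the first member of $\mathcal F$ consistent with block $q$, or the first member of $\mathcal F$ if none is consistent. The map $\rho_k$ outputs the majority vote of $g_1,\dots,g_k$, with ties resolved to $+1$.

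Put
$$w_q(u)=4^{-f(z_u)\sum_{p\le q}g_p(z_u)},\qquad W_q=\sum_{u\in A}w_q(u),\qquad D_q=w_q/W_q.$$
Then $D_q(u)\le16^q/|A|$. Call block $q+1$ successful if its labels agree with $f$ and $D_q(g_{q+1}\ne f)\le1/16$. Comparing uniform indices with indices drawn from $D_q$, this has conditional probability at least $\frac12\,16^{-qm}\,2^{-m}$. So all blocks succeed with probability at least $e^{-Cdk^2}$.

A success gives $W_{q+1}\le(\frac14+\frac4{16})W_q$. If all blocks succeed, then $W_k\le2^{-k}|A|$. Every index at which the vote is wrong has $w_k(u)\ge1$. ∎

## Appendix B. Proof of Theorem 5

Write $S$ for the supremum. For each $\sigma$, fix a maximizer $f$ and put $y_u=f(z_u)$. We will write $y$ as a sum of increments, each of which is predictable in some ordering of the sites.

**Step 1: windows.** Let $r_0$ be the largest power of two not exceeding $\max\{1,T/\xi\}$. For $i\ge0$ let $r_i=\max\{1,2^{-i}r_0\}$. Cut $[T]$ into consecutive blocks of length $r_i$, the last possibly shorter. The sites whose times lie in one block form a *window of level $i$*. These partitions are nested, and level $i$ has at most $3\xi2^i$ windows.

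Put $a_{-1}=n$. For $i\ge0$, put $a_i=Tb_d(r_i)$ if $r_i>1$, and $a_i=0$ otherwise. Define
$$\bar a_i=\sum_{l=-1}^{i-1}4^{l-i}a_l,\qquad\beta_i=\sqrt{d\xi2^i\bar a_i}.$$
Then $\bar a_l\le4^{i-l}\bar a_i$ for $0\le l\le i$. If $r_l>1$, then $\xi2^l\le T/r_l$, so $\sqrt{d\xi2^la_l}\le n\psi(r_l)$. Therefore
$$\sum_{i\ge0}\beta_i\le\sum_{l\ge-1}\sqrt{d\xi2^la_l}\sum_{i>l}2^{-(i-l)/2}\le C\big(\sqrt{d\xi n}+n\Psi\big).\tag{2}$$

**Step 2: the schedule.** Put $k_j=15\cdot2^j$, and fix $J\ge1$ with $2^{-k_{J-1}}n<1$. An offset $\omega\in\{0,\dots,2^J-1\}$, independent of $\sigma$, will be chosen in Step 5.

A *stage* is a pair $s=(i,j)$ with $i\ge0$, $0\le j<J$ and $2^j\mid i-\omega$. We call $i$ its level and $j$ its *tier*. There are two moves from $(i,j)$.

- *Up* leads to $(i',j+1)$, where $i'$ is the least integer above $i$ with $2^{j+1}\mid i'-\omega$. Thus $i'-i\in\{2^j,2^{j+1}\}$. From tier $J-1$, moving up means retiring.
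- *Down* leads to $(i+2^{j-1},j-1)$ if $j\ge1$, and to $(i+1,0)$ if $j=0$.

A move that arrives at tier $j$ increases the level by at least $1$ and at most $2^j$.

Every site starts at stage $(0,0)$. We process stages in lexicographic order, and let $A_s$ be the set of sites that visit $s=(i,j)$. For each level-$i$ window $W$ that meets $A_s$, a *code* specifies a list of $c_0dk_j$ elements of $(A_s\cap W)\times\{\pm1\}$. The listed sites are the *pivots* of $s$. The *shadow* of $s$ is
$$D_s=\{u\in[T]\times V: u\prec p\text{ for some pivot $p$ of $s$ in the same level-$i$ window as }u\}.$$
Sites in $A_s\cap D_s$ move down, and sites in $A_s\setminus D_s$ move up.

Shadows are empty once $r_i=1$. Hence all sites retire before a level that does not depend on the code, and we discard all later stages. The set of possible codes is finite. Neither this set nor the routes determined by a code depend on $\sigma$.

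For $u\in A_s$, take the list of its window, replace each pivot $p$ by $z_p$, apply $\rho_{k_j}$, and evaluate the result at $z_u$. Call the value $g_s(u)$. Each site holds a current value, initially $0$, which changes as follows.

- On moving up from $s$, it adopts $g_s(u)$.
- On moving down from a positive tier, it keeps its value.
- On moving down from tier $0$, it resets its value to $0$.

Given $\sigma$, call a list *good* if $g_s$ differs from $y$ on at most a fraction $2^{-k_j}$ of $A_s\cap W$. Let $\pi$ be the law of the code when each list in turn is drawn uniformly. Let $\mu_\sigma$ be its law when each list is drawn uniformly among the good ones, which exist by Lemma 4. By the choice of $J$, under $\mu_\sigma$ every site $u$ retires with the value $y_u$.

**Step 3: sizes and errors.** A pivot at vertex $v$ shadows only sites whose vertex lies in $B(v,r_i)$. Splitting each list into $c_0k_j$ groups of $d$ pivots gives $|D_{(i,j)}|\le c_0k_ja_i$.

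Let $u\in A_{(i,j)}$. If $u$ has moved down before, let $(l,j')$ be the last stage from which it did so. Then $u\in D_{(l,j')}$, $j'\le j+1$, and $i-l\le1+2+\dots+2^j<2^{j+1}$. If $u$ has never moved down, then $i+1<2^{j+1}$, and we count it in $a_{-1}=n$. Hence
$$|A_{(i,j)}|\le C2^j\sum_{\substack{-1\le l<i\\ i-l<2^{j+1}}}a_l\le C2^j4^{2^{j+1}}\bar a_i\le C2^{5\cdot2^j}\bar a_i.\tag{3}$$
Under $\mu_\sigma$, the number $e_s$ of sites $u\in A_s$ with $g_s(u)\ne y_u$ therefore satisfies
$$e_{(i,j)}\le C2^{-10\cdot2^j}\bar a_i.\tag{4}$$

**Step 4: the price of a good code.** The *ancestors* of $s=(i,j)$ are the stages from which $s$ can be reached by moves, including $s$ itself. The set $A_s$ is determined by the lists of the other ancestors. Under either $\pi$ or $\mu_\sigma$, the lists of a stage depend on earlier lists only through that stage's set of visitors. So the joint law of the ancestors' lists is the product of the conditional laws at those stages.

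Suppose an ancestor $(l,j')$ has $j'>j$. A route from it to $s$ must move down from tier $j'$, so $i-l\ge2^{j'-1}$. Thus every ancestor satisfies $2^{j'}\le2^j+2(i-l)$. By Lemma 4, the logarithm of the density of $\mu_\sigma$ with respect to $\pi$, on the ancestors' lists, is at most
$$\sum_{\text{ancestors }(l,j')}Cd\xi2^l4^{j'}\le Cd\xi\sum_{l=0}^i2^l\big(2^j+2(i-l)\big)^2\le K_s:=C_1d\xi2^i4^j,\tag{5}$$
where $C_1\ge1$ is universal.

**Step 5: increments.** An update of a site's value at a stage $s$ has one of three types:

- (a) from $0$ to $g_s(u)$;
- (b) from $g_{s'}(u)$, adopted at an earlier stage $s'$, to $g_s(u)$;
- (c) from $g_{s'}(u)$ to $0$.

Types (a) and (c) occur only at tier $0$. In types (b) and (c), $s$ is reached from $s'$ by one move up followed by zero or more moves down from positive tiers. A *link* $\alpha$ is a choice of type, of $s$ and, where relevant, of $s'$, that obeys these constraints.

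Let $c_\alpha(u)$ be the increment of $u$ along $\alpha$, and let it be $0$ if $u$ does not use $\alpha$. Put
$$M_\alpha=\sum_u\sigma_uc_\alpha(u),\qquad Q_\alpha=\sum_uc_\alpha(u)^2.$$
Both depend only on $\sigma$ and the lists of the ancestors of $s$. Under $\mu_\sigma$ the increments telescope, so $S=\sum_\alpha M_\alpha$.

We claim that under $\mu_\sigma$, every link ending at $s=(i,j)$ satisfies
$$Q_\alpha\le q_s:=C_22^{-2^j}\bar a_i.\tag{6}$$
For types (a) and (c), this is (3) with $j=0$. For type (b), write $s'=(l,j')$. Then $Q_\alpha\le4(e_s+e_{s'})$, $j\le j'+1$ and $i-l<4\cdot2^{j'}$. By (4),
$$e_{s'}\le C2^{-10\cdot2^{j'}}4^{4\cdot2^{j'}}\bar a_i=C2^{-2^{j'+1}}\bar a_i\le C2^{-2^j}\bar a_i.$$
Together with (4) for $e_s$, this proves (6). In particular $\sqrt{K_sq_s}\le C\beta_i$.

We now count the links ending at level $i$. At most one has type (a). For the other two types, fix the tiers $j'$ and $j\le j'+1$. Then $i-l$ has two possible values. For each of them, $(l,j')$ is a stage for at most a fraction $2^{-j'}$ of the offsets. The average number of links over $\omega$ is therefore at most
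$$1+\sum_{j'\ge0}4(j'+2)2^{-j'}=25.$$
Since $\beta_i$ does not depend on $\omega$, we can fix an offset for which
$$\Gamma:=\sum_\alpha\sqrt{K_{s(\alpha)}q_{s(\alpha)}}\le C\sum_i\beta_i,\tag{7}$$
where $s(\alpha)$ is the stage at which $\alpha$ ends.

**Step 6: each link is a martingale.** Fix any code and a link $\alpha$. We show that for every $\lambda>0$,
$$\mathbb E_\sigma\exp(\lambda M_\alpha-\lambda^2Q_\alpha/2)\le1.\tag{8}$$
The code determines the set $U$ of sites that use $\alpha$. Suppose $\alpha$ has type (b), and let $l<i$ be the levels of $s'$ and $s$. Then $U$ is disjoint from both $D_{s'}$ and $D_s$.

Let $w_l(u)$ be the chronological index of the level-$l$ window of $u$, and let $t(u)$ be its time. Order all sites lexicographically by
$$\big(w_l(u),\ \mathbf 1[u\notin D_{s'}],\ w_i(u),\ \mathbf 1[u\notin D_s],\ t(u)\big),$$
breaking ties in a fixed way. For $u\in U$, both indicators equal $1$, and $c_\alpha(u)$ depends only on signs $\sigma_{u'}$ of three kinds.

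1. $u'\prec u$. No coordinate of $u'$ exceeds that of $u$, and the last is smaller.
2. $u'\prec p$ for a pivot $p$ of $s'$ with $w_l(p)=w_l(u)$. Either $w_l(u')<w_l(u)$, or these are equal and $u'\in D_{s'}$.
3. $u'\prec p$ for a pivot $p$ of $s$ with $w_i(p)=w_i(u)$. Since windows are nested, the first two coordinates of $u'$ do not exceed those of $u$. Moreover, either $w_i(u')<w_i(u)$, or these are equal and $u'\in D_s$.

In every case $u'$ comes before $u$. So the coefficients are predictable in this deterministic order, and (8) follows from $\cosh x\le e^{x^2/2}$. For type (a), omit the first two coordinates. For type (c), omit the third and fourth.

**Step 7: summation.** For a link $\alpha$ ending at $s$, put
$$\lambda_\alpha=\sqrt{K_s/q_s},\qquad L_\alpha(\sigma)=\log\mathbb E_\pi\exp(\lambda_\alpha M_\alpha-\lambda_\alpha^2Q_\alpha/2).$$
Since $\pi$ does not depend on $\sigma$, (8) gives $\mathbb E_\sigma e^{L_\alpha}\le1$. By Jensen's inequality and (5),
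$$\mathbb E_{\mu_\sigma}[\lambda_\alpha M_\alpha-\lambda_\alpha^2Q_\alpha/2]\le K_s+L_\alpha.$$
Divide by $\lambda_\alpha$, use (6), and sum over links. For every $\sigma$ this gives
$$S\le\tfrac32\Gamma+\sum_\alpha L_\alpha/\lambda_\alpha.$$

Let $\Lambda=\sum_\alpha1/\lambda_\alpha$. Since $K_s\ge d\xi$, we have $d\xi\Lambda\le\Gamma$. By convexity,
$$\mathbb E\exp\Big(\Lambda^{-1}\sum_\alpha L_\alpha/\lambda_\alpha\Big)\le1.$$
Markov's inequality now gives $S\le\frac52\Gamma$ with probability at least $1-e^{-d\xi}$. Apply (7) and (2). ∎

## Appendix C. Proof of Theorem 6

We use the tangent-sequence symmetrization of Rakhlin, Sridharan and Tewari (2015), and check that it preserves locality. The class $\mathcal F=\{(x,y)\mapsto yh(x):h\in\mathcal H\}$ has VC dimension at most $d$, and
$$2n\Delta=\sup_{f\in\mathcal F}\Big|\sum_u\big(f(Z_u)-P_uf\big)\Big|.$$

Represent $P_u$ as the law of $\phi_u((Z_{u'})_{u'\prec u},U)$, with $U$ uniform on $[0,1]$. Take independent uniform variables $U_u^\pm$ and signs $\sigma_u$. Define recursively
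$$z_u^\pm=\phi_u\big((Z_{u'})_{u'\prec u},U_u^\pm\big),\qquad Z_u=z_u^{\sigma_u},\qquad Z'_u=z_u^{-\sigma_u}.$$
The families $(U_u^{\sigma_u})$ and $(U_u^{-\sigma_u})$ are independent, and each is i.i.d. uniform. So $Z$ has the required law, and given $Z$, each $Z_u'$ has law $P_u$.

We have $f(Z_u)-f(Z_u')=\sigma_u(f(z_u^+)-f(z_u^-))$. Given all the $U_u^\pm$, both $z^+$ and $z^-$ are causal designs, because $\prec$ is transitive. Hence
$$2n\Delta\le\mathbb E[S_1+S_2+S_3+S_4\mid Z],\tag{9}$$
where the $S_q$ are the positive parts of the suprema in Theorem 5 for the designs $z^\pm$ and the classes $\pm\mathcal F$.

Let $m=C(n\Psi+\sqrt{dn})$, with $C$ from that theorem. Taking $\xi=\max\{1,y/d\}$ gives $\mathbb P(S_q>m+C\sqrt{ny})\le e^{-y}$ for all $y>0$. So $\mathbb E\Phi(S_q)\le2$ for the convex nondecreasing function
$$\Phi(s)=\exp\big((s-m)_+^2/(2C^2n)\big).$$
By (9) and Jensen's inequality, $\mathbb E\Phi(n\Delta/2)\le2$. Markov's inequality gives the tail bound, and integration gives $\mathbb E\Delta\le C(\sqrt{d/n}+\Psi)$. An empirical risk minimizer has excess risk at most $2\Delta$. ∎

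## Appendix D. Proof of Theorem 7

Let all labels be independent uniform signs. Then $R\equiv1/2$ and
$$2n\Delta\ge\sup_\theta\sum_uY_uh_\theta(X_u).$$
An *idle* site has feature $*$. Idle sites contribute a centred term that does not depend on $\theta$. A sum $\Sigma$ of $m$ labels satisfies $\mathbb E\Sigma^4\le3m^2$, so Hölder's inequality gives $\mathbb E|\Sigma|\ge\sqrt{m/3}$.

**Bisection.** Take a group of $m$ vertices at mutual distance less than $2r$. Assign it a coordinate $i$ and an open interval $I$. In one *epoch*, all members use the feature $(i,\text{midpoint of }I)$ for $r$ timestamps. They then idle for $2r$ timestamps, after which each of them knows the sum $\Sigma$ of these $mr$ labels. They replace $I$ by its right half if $\Sigma\ge0$, and by its left half otherwise.

For $\theta_i$ in the final interval, every epoch contributes its $|\Sigma|$. The last epoch needs no idle period, so at least $T/(4r)$ epochs fit when $r\le T$.

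**Choosing the groups.** Let $b=b_d(r)\ge d$ and $m=\lceil b/(2d)\rceil\le b/d$. Partition an optimal union of balls into at most $d$ pieces, each contained in one ball. Cut each piece into groups of size $m$. Fewer than $b/2$ vertices are left over, so there are at least $d/2$ groups.

Run bisection in between $d/2$ and $d$ of these groups, on distinct coordinates, with all other sites idle. Then
$$2n\,\mathbb E\Delta\ge\frac d2\cdot\frac T{4r}\sqrt{\frac{br}{6d}}\ge cn\psi(r).$$
For the term $\sqrt{d/n}$, use $d$ arbitrary disjoint groups of size $\lfloor N/d\rfloor$ and a single epoch of length $T$. This needs no communication.

**Proper learners.** Take the best of these protocols for the horizon $\lfloor T/2\rfloor$. Its expected total of $|\Sigma|$ is at least $cn(\sqrt{d/n}+\psi^*)$, because $\psi(r)\le\sqrt{2d/n}$ for $r>T/2$. Run two copies in succession, the first starting from $(0,\frac12)$ and the second from $(\frac12,1)$. Let $S_{q,i}(\theta_i)$ be the contribution of copy $q$ on coordinate $i$.

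Choose $F\in\{1,2\}$ uniformly. Draw the labels of copy $F$ in advance and make them deterministic in the process. This defines a random $G$-local process, and the observed sample is independent of $F$. The excess risk of the learner's output $\hat\theta$ is
$$\frac1{2n}\sum_i\big(\max S_{F,i}-S_{F,i}(\hat\theta_i)\big).$$

For each $i$, at least one copy $q$ has $S_{q,i}(\hat\theta_i)=S_{q,i}(\frac12)$. Moreover,
$$\max S_{q,i}-S_{q,i}(\tfrac12)\ge\zeta_{q,i}:=\sum_{\text{epochs}}\big(|\Sigma|+(-1)^q\Sigma\big).$$
Averaging over $F$, the expected excess risk is at least $\frac1{4n}\sum_i\mathbb E\min\{\zeta_{1,i},\zeta_{2,i}\}$.

The variables $\zeta_{1,i}$ and $\zeta_{2,i}$ are nonnegative and i.i.d. Each summand has mean $\mathbb E|\Sigma|$ and second moment $2\mathbb E\Sigma^2\le6(\mathbb E|\Sigma|)^2$. Thus $\mathbb E\zeta^2\le6(\mathbb E\zeta)^2$, and the Paley–Zygmund inequality gives $\mathbb P(\zeta\ge\mathbb E\zeta/2)\ge1/24$. So each expected minimum is at least $c\,\mathbb E\zeta_{1,i}$. Some process in the mixture attains the resulting bound. ∎

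## Appendix E. Proof of Theorem 8

Labels are again independent uniform signs. Write $b(r)=|B(v,r)|$. Call a power of two $r$ *small* if $r\le\min\{\operatorname{diam}G,T/4\}$ and $G$ contains $d$ disjoint balls of radius $r$. For small $r$,
$$r\le b(r)\le N/d,\qquad\psi(r)=\frac dN\sqrt{b(r)/r}.$$

Let $K$ be the least power of two with $K\ge8+\log_2(N/d)$. The small scales split into at most $\log_2K$ geometric progressions of ratio $K$. Fix one of them, $r_1<\dots<r_L$, and note that $L\le K$.

**Gadgets.** We work on one coordinate, and write $\preceq$ for "$\prec$ or equal". A *gadget of order $\ell$* started at $(t,v)$ has the following properties.

- Its input is an open interval $I$, determined by labels at sites $\preceq(t,v)$. If $t=0$, the input is constant.
- It uses a fixed set of sites in $(t,t+4r_\ell]\times B(v,r_\ell)$, all of which are $\preceq(t+4r_\ell,v)$. Their features lie in $I$.
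- It outputs a nonempty open interval $I'\subseteq I$ that contains none of these features. The output is determined by $I$ and the gadget's labels.
- Its *payoff*, the sum of $Y_uh_\theta(X_u)$ over its sites for a threshold in $I'$, depends only on its labels.

Write the expected payoff as $4r_\ell\gamma_\ell$, and put $\gamma_0=0$. Gadgets at one vertex can be chained in time, each output being the next input. The intervals are nested, so the payoffs add.

**Construction.** Let $r=r_\ell$ and $r'=r/K$. Let $x$ be the midpoint of $I$, and let $I^-$ and $I^+$ be its left and right open halves.

Suppose $\ell\ge2$. Take $v^+=v$ and a vertex $v^-$ at distance $2r'$ from $v$. At time $t+2r'$, start a chain of $K-1$ gadgets of order $\ell-1$ at each $v^\pm$, with input $I^\pm$. The two chains occupy disjoint balls. They end at time $t+4r-2r'$, so their labels reach $v$ by time $t+4r$.

The vertices of $B(v,r)$ outside these two balls use the feature $x$ during $(t+r,t+3r]$. They have received $x$ by then, and their labels reach $v$ by time $t+4r$. Let $\Sigma$ be the sum of these labels. Output the final interval of the $+$ chain if $\Sigma\ge0$, and that of the $-$ chain otherwise.

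For $\ell=1$ there are no chains. The whole ball uses $x$ during $(t+r,t+3r]$, and the output is $I^+$ or $I^-$ by the same rule.

**Payoff.** By transitivity, a geodesic of length $r$ starts at $v$. For $\ell\ge2$, the balls of radius $r'$ at positions $0,2r',4r',6r'$ on it are disjoint and lie in $B(v,r)$. So in all cases at least $b(r)/2$ vertices use $x$. They contribute $|\Sigma|$, and $\mathbb E|\Sigma|\ge\sqrt{rb(r)/3}$.

The labels of both chains are independent of $\Sigma$. The selected chain therefore contributes $(K-1)4r'\gamma_{\ell-1}$ in expectation. All features of the other chain lie on one side of $I'$. That chain contributes the sum of its labels times a sign determined by $\Sigma$, which has mean zero. Hence
$$\gamma_\ell\ge\Big(1-\frac1K\Big)\gamma_{\ell-1}+\frac17\sqrt{b(r_\ell)/r_\ell}.$$
Since $(1-1/K)^L\ge1/4$, we obtain $\gamma_L\ge\frac1{28}\sum_\ell\sqrt{b(r_\ell)/r_\ell}$.

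Run chains of $\lfloor T/(4r_L)\rfloor$ gadgets of order $L$ in $d$ disjoint balls, one for each coordinate. Each chain lasts at least $T/2$ timestamps, so
$$\mathbb E\Delta\ge\frac{d\gamma_L}{4N}\ge c\sum_\ell\psi(r_\ell).$$
Choosing the best progression gives
$$\mathfrak U_T(G,\mathcal H_d)\ge\frac c{\log K}\sum_{r\text{ small}}\psi(r).$$

**The other scales.** Let $r$ be the least power of two that is not small. If $r>T/4$, at most two scales remain. Otherwise $b_d(2r)=N$. Indeed, either $r>\operatorname{diam}G$, or a maximal disjoint family of balls of radius $r$ has fewer than $d$ members, and doubling their radii covers $G$. In that case $\psi$ decays geometrically from $2r$ onwards.

So the remaining scales contribute at most $C\psi^*$ to $\Psi$, and Theorem 7 covers them. Finally, $\log K\le C\log\log(16N/d)$. ∎

## Appendix F. Proof of Corollary 9

With no edges, $\psi(r)=d/(N\sqrt r)$, and Theorems 6 and 7 give the claim directly.

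For the other rows it suffices to check, for suitable constants, that

1. $b_d(r)\ge N/2$ for $r\ge C\tau$;
2. $\sum_{r\le c\tau}\psi(r)\le C\sqrt{d/(N\tau)}$.

The second condition and $\psi(r)\le\sqrt{d/(Nr)}$ give $\Psi\le C\sqrt{d/(N\tau)}$. The first gives $\psi^*\ge c\sqrt{d/(N\tau)}$ when $T\ge2C\tau$. For smaller $T$, the term $\sqrt{d/(NT)}$ already supplies the lower bound.

*Complete graph.* Both conditions are immediate.

*Torus.* Balls of radius $C_k\tau$ centred on a grid of at most $d$ points cover all vertices. Also $b_d(r)\le d(2r)^k$. Since $k\ge2$,
$$\sum_{r\le\tau}\psi(r)\le C_k\frac dN\,\tau^{(k-1)/2}=C_k\sqrt{\frac d{N\tau}}.$$

*Expander.* Suppose degrees are at most $D$, and every set $A$ of at most $N/2$ vertices has at least $\varepsilon|A|$ outside neighbours. Then
$$\min\{N/2,\ d(1+\varepsilon)^{r-1}\}\le b_d(r)\le d(D+1)^{r-1}.$$
This gives the first condition. For $r\le c\tau$ it also gives $b_d(r)\le\sqrt{2dN}$. These scales therefore contribute at most $C(d/N)^{3/4}\le C\sqrt{d/(N\tau)}$.

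*Cycle.* Here $b_d(r)=\min\{N,d(2r-1)\}$, so $\Psi\asymp\frac dN\log(2N/d)$ when $T\ge N/d$. Apply Theorems 6 and 8. ∎

## Appendix G. Proof of Corollary 10

1. A causal design is predictable in chronological order, and the classes $\pm\mathcal F$ have the same Littlestone dimension $L$ as $\mathcal H$. By the bound of Alon et al. (2021) quoted in Section 2, the right side of (9) has expectation $O(\sqrt{(L+1)n})$.

2. Place $n$ shattered points at the sites and use independent uniform labels. Then $\Delta=1/2$.

3. The upper bounds follow from Theorem 6 and $b_d\le d\,b_1$. For the lower bounds we use a theorem of Shelah and Hodges, in the form given by Alon et al. (2019). If the Littlestone dimension is infinite, then for every $m$ there are points $x_1,\dots,x_m$ and hypotheses $h_1,\dots,h_m$ with $h_a(x_b)=1$ exactly when $b\le a$. For fixed $G$ and $T$, our protocols for $\mathcal H_1$ use finitely many possible features. Take $m$ large, map $*$ to $x_1$, and map the other features in increasing order to $x_2,x_3,\dots$. Every threshold pattern is then realized in $\mathcal H$, so the lower bounds on $\mathbb E\Delta$ transfer. ∎
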